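# Invariant Polynomial Ensembles as Brownian Ensembles: The Sharp Large-$N$ Threshold in the Regular One-Cut Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla proposed that random matrices with higher order correlations among their elements are stages of Dyson's Brownian motion, labelled by a single complexity parameter. We ask how large this parameter can be. We answer the question for real symmetric and complex Hermitian ensembles with density proportional to $\exp[-\beta N\,{\rm tr}V(H)/2]$, where $V$ is a regular one-cut polynomial. Let $W$ be a GOE or GUE matrix and $H_0$ an arbitrary independent matrix. As $N\to\infty$, the total variation distance to the set of ensembles $H_0+\sqrt t\,W$ tends to $0$ for $t\le t_*$ and to $1$ for $t>t_*$. Here $t_*$ is the variance of the largest semicircle law that is a free summand of the level density. We compute $t_*$ for even polynomials with non-negative coefficients. For $V=x^4/12$ it equals $3-2\sqrt2$.

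## I. Introduction

Interactions in a disordered system correlate the elements of its Hamiltonian. Shukla [1] modelled this by ensembles with density $e^{-F(H)}$, where $F$ is a polynomial of degree $n$ in the matrix elements. She argued that their eigenvalue distributions are non-equilibrium stages of Dyson's Brownian motion [2], and called the elapsed time $Y-Y_0$ the complexity parameter. The solutions of her diffusion equation, eq.(52) of [1], are the eigenvalue distributions of the Brownian ensembles

$$H_0+\sqrt t\,W,\qquad t=\frac{\beta N}{2\gamma}\left(1-e^{-2\gamma(Y-Y_0)}\right).\tag{1}$$

Here $W$ has density proportional to $e^{-\beta N{\rm tr}W^2/4}$ on real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices, and $\gamma$ is the confinement constant of [1]. The matrix $H_0$ is independent of $W$ and otherwise arbitrary.

In [1] the parameter $Y$ is fixed only up to a constant, and the initial state is left free. This raises a question: given a non-Gaussian ensemble, how far back can the diffusion be started? We consider the basis-independent ensembles

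$$\mathbb P_V(dH)\propto\exp\left[-\tfrac{\beta N}{2}\,{\rm tr}V(H)\right]dH,\tag{2}$$

where $V$ is a real polynomial of even degree $n$ with positive leading coefficient.

For $n\ge4$ the ensemble (2) is never exactly of the form (1) with $t>0$, because the tails of ${\rm tr}H$ decay faster than any Gaussian. The question therefore concerns large $N$. Define

$$d_N(t)=\inf_{H_0}\ {\rm TV}\left(\mathbb P_V,\ {\rm law}(H_0+\sqrt t\,W)\right),\tag{3}$$

where TV is the total variation distance. Conjugating $H_0$ by a Haar matrix shows that $d_N$ is unchanged if only the joint eigenvalue distributions are compared. Thus $d_N(t)\to0$ means that one Brownian ensemble asymptotically reproduces the probabilities of all spectral events at once.

Let $\mu_V$ be the limiting level density. We call $V$ *regular one-cut* if two conditions hold:

- $\mu_V$ has density $p(x)\sqrt{(b-x)(x-a)}$ on one interval, with $p>0$ on $[a,b]$.
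- The effective potential $V(x)-2\int\log|x-y|\,d\mu_V(y)$ is minimal only on $[a,b]$.

Every convex $V$ qualifies. Let $\sigma_t$ be the semicircle law of variance $t$, let $\boxplus$ denote free convolution, and put

$$t_*=\max\{t\ge0:\ \mu_V=\nu\boxplus\sigma_t\ \text{ for some probability measure }\nu\}.\tag{4}$$

**Theorem 1.** *Let $\beta\in\{1,2\}$ and let $V$ be a regular one-cut polynomial. Then $t_*>0$, and*

$$\lim_{N\to\infty}d_N(t)=\begin{cases}0,&0\le t\le t_*,\\ 1,&t>t_*.\end{cases}$$

The closest earlier construction is the reverse heat flow of Erdős, Péché, Ramírez, Schlein and Yau [3]. It approximates a Wigner matrix with smooth independent entries by an ensemble (1), with $t$ a negative power of $N$. The ensembles (2) have been compared with Gaussian ones by changes of variables [4,5], which do not produce an independent Gaussian summand. Their forward evolution is studied in [6]. Free deconvolution [7] concerns the level density alone. We know of no earlier determination of the optimal $t$ for a non-Gaussian ensemble (2).

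The condition $t\le t_*$ is necessary by Pastur's theorem [8]. Its sufficiency is less expected. The noise $\sqrt t\,W$ also produces fluctuations of order one in every smooth linear statistic, and these must not exceed the fluctuations of (2). We show that for polynomial $V$ this second condition follows from the first, because a certain analytic map is univalent. We then show that no further condition arises on any finer scale.

Section II follows the level density backward in time and proves the univalence. Section III constructs the initial ensemble and proves the limits in Theorem 1. Section IV shows that $t_*>0$ and computes it in examples, and section V concludes. Two estimates used in section III are proved in the appendices.

## II. Backward Evolution of the Level Density

### A. Notation

Let $\mathbb H$ be the upper half-plane and $G_\nu(z)=\int d\nu(v)/(z-v)$. Write $\nu_s=\nu\boxplus\sigma_s$ and $G_s=G_{\nu_s}$. The function $z_s(\omega)=\omega+sG_\nu(\omega)$ satisfies

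$${\rm Im}\,z_s(\omega)={\rm Im}\,\omega\left(1-s\int\frac{d\nu(v)}{|\omega-v|^2}\right).\tag{5}$$

By Biane's theorem [9], $z_s$ maps the part of $\mathbb H$ where the bracket is positive conformally onto $\mathbb H$, and extends to a homeomorphism of the closures. Its inverse $\omega_s$ satisfies

$$\omega_s(z)=z-sG_s(z),\qquad G_s(z)=G_\nu(\omega_s(z)).\tag{6}$$

These equations characterize $\nu_s$, and they imply $\partial_sG_s+G_s\partial_zG_s=0$.

Convolution with $\sigma_t$ moves each quantile by at most $2\sqrt t$. The measures $\nu$ in eq.(4) are therefore supported in a common compact set, and the maximum is attained. The admissible values of $t$ form the interval $[0,t_*]$.

For quadratic $V$ one has $d_N(t)=0$ for $t\le t_*$, so we assume $n\ge4$. After an affine change of scale, $[a,b]=[-2,2]$. Expand

$$V'(w+w^{-1})=\sum_{k=1}^{n-1}u_k(w^k+w^{-k}),\qquad g(w)=\sum_{k=1}^{n-1}u_kw^k.\tag{7}$$

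The equilibrium condition is $2\,{\rm Re}\,G_{\mu_V}=V'$ on $[-2,2]$. It shows that the first sum has no constant term, that $u_1=1$, and that

$$G_{\mu_V}(w+w^{-1})=g(w)\qquad(0<|w|<1).\tag{8}$$

The level density at $2\cos\theta$ is $\pi^{-1}\sum u_k\sin k\theta$. Regularity gives $\sum u_k\sin k\theta/\sin\theta>0$ on $[0,\pi]$.

### B. The initial density

Fix $0<t\le t_*$, let $\nu\boxplus\sigma_t=\mu_V$, and put

$$\Omega(w)=w+w^{-1}-tg(w).$$

**Lemma 1.** *(a) There is a bounded injective holomorphic function $w:\mathbb H\to-\mathbb H$ such that*

$$\omega=\Omega(w(\omega)),\qquad G_\nu(\omega)=g(w(\omega)).\tag{9}$$

*(b) The support of $\nu$ is infinite, and its convex hull $I$ satisfies*

$$\inf_{u\in I}\ t\int\frac{d\nu(v)}{(u-v)^2}>1.\tag{10}$$

*Proof.* (a) Suppose that $\omega\in\mathbb H$ and that $x=z_t(\omega)$ is real. The bracket in eq.(5) vanishes at $\omega$ and is positive directly above it. Hence $\omega=\omega_t(x)$. By eq.(6), $\mu_V$ has positive density at $x$, so $|x|<2$.

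Thus $z_t$ maps $\mathbb H$ into $\mathbb C\setminus\{x\in\mathbb R:|x|\ge2\}$. This domain is the conformal image of $-\mathbb H$ under $w\mapsto w+w^{-1}$, so we can define $w(\omega)\in-\mathbb H$ by $z_t(\omega)=w+w^{-1}$.

Eqs.(6,8) give eq.(9) wherever ${\rm Im}\,z_t>0$. Since $g$ is a polynomial, eq.(9) extends to all of $\mathbb H$. Its first identity shows that $w$ is injective.

If $|w(\omega)|>1$, then ${\rm Im}\,z_t<0$, and eq.(5) places $\omega$ within $\sqrt t$ of the support of $\nu$. Since $\Omega(w)\to\infty$ as $w\to\infty$, the function $w$ is bounded.

(b) By (a), $G_\nu$ is bounded. Hence $\nu$ has no atoms and its support is infinite.

We have $g'>0$ on $(-1,1)$ by eq.(8), and at $\pm1$ by regularity. Hence $\Omega'<0$ for real $w$ with $0<|w|\le1$. Put $\omega_\pm=\Omega(\pm1)$. Inverting $\Omega$ locally, we see that $G_\nu$ continues analytically, with real values, across $\mathbb R\setminus(\omega_-,\omega_+)$. Therefore $I\subset(\omega_-,\omega_+)$.

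The curve $\omega_t((-2,2))$ lies in $\mathbb H$ and joins $\omega_-$ to $\omega_+$. The bracket in eq.(5) vanishes on it. Each $u\in I$ lies below a point of this curve, so $t\int(u-v)^{-2}d\nu(v)>1$. Lower semicontinuity gives eq.(10). ∎

### C. Times close to $t$

Write $\delta=t-s$ and $g[w_1,w_2]=(g(w_1)-g(w_2))/(w_1-w_2)$.

**Lemma 2.** *The following hold for all sufficiently small $\delta\ge0$.*

*(a) The measure $\nu_s$ has density $p_s(x)\sqrt{(b_s-x)(x-a_s)}$ on an interval $J_s=[a_s,b_s]$, with $p_s$ analytic and positive. On $J_s$, ${\rm Re}\,G_s$ agrees with a function $v_s(x)$ that is jointly analytic for small $\delta$ and $|x|<3$.*

*(b) The function $z_s$ is injective on all of $\mathbb H$. Its image $\mathcal D_s$ satisfies*

$$\mathbb H\subset\mathcal D_s\subset\Sigma_s:=\mathbb H\cup(a_s,b_s)\cup(-\mathbb H).$$

*Proof.* Choose $r_0\ge4$ larger than $\sup|w(\omega)|$. By eq.(9),

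$$z_s(\omega)=w+w^{-1}-\delta g(w),\qquad w=w(\omega).\tag{11}$$

(a) Let $|x|\le3$ and let $\delta$ be small. By Rouché's theorem, $w^2-xw+1=\delta wg(w)$ has exactly two roots $w_\pm$ in $|w|<r_0$. Their symmetric functions are analytic in $(x,\delta)$.

The discriminant $(w_+-w_-)^2$ is close to $x^2-4$, so it has two simple real zeros $a_s,b_s$. The function $g[w_+,w_-]$ is positive near $[-2,2]$ by regularity.

By eqs.(6,9,11), $G_s(x+i0)$ is the value of $g$ at a root with non-positive imaginary part. The density is therefore $g[w_+,w_-]\,|w_+-w_-|/2\pi$ on $J_s$, and it vanishes elsewhere in $(-3,3)$. The quantile bound excludes support farther out. Take $v_s=(g(w_+)+g(w_-))/2$.

(b) Suppose that eq.(11) takes the same value at distinct points $w_1,w_2\in-\mathbb H$ of modulus below $r_0$. Then

$$w_2-w_1^{-1}=\delta\,w_2\,g[w_1,w_2].$$

Put $m=|{\rm Im}\,w_1|+|{\rm Im}\,w_2|$. The imaginary part of the left side has modulus at least $m/r_0^2$. The right side is $\delta$ times a polynomial with real coefficients, so its imaginary part has modulus at most $C\delta m$. This is impossible for small $\delta$.

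The first inclusion is Biane's theorem. The second follows as in the first paragraph of the proof of Lemma 1. ∎

Part (b) is not a general property of free convolution. For $\nu=\frac12(\delta_{-1}+\delta_1)$ and $s>1$, the density $\nu_s$ is regular and supported on one interval, but $z_s$ has a critical point in $\mathbb H$. The polynomial form of $V$ is what excludes this behavior.

## III. Backward Evolution of the Eigenvalue Distribution

Fix $s<t$ so close to $t$ that Lemma 2 holds and eq.(10) holds with $s$ in place of $t$. Let $q_i$ be the $(i-\frac12)/N$ quantile of $\nu_s$. Spectra are written as increasing vectors, and $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm. We call a spectrum $x$ *rigid* if $|x-q|^2\le N^{-19/20}$.

Let $\mathcal U$ be the open complex $\kappa$-neighborhood of $J_s$. Let $\mathcal B$ be the real Banach space of functions $f$ that are continuous on $\mathbb C\setminus\mathcal U$, holomorphic in its interior, $O(z^{-2})$ at infinity, and satisfy $f(\bar z)=\overline{f(z)}$. Its norm $\|\cdot\|$ is the supremum. The fluctuation field of a spectrum $x$ is

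$$\xi_x(z)=\sum_i\frac1{z-x_i}-NG_s(z).$$

We set $\xi_x=0$ if some $x_i$ is farther than $\kappa/2$ from $J_s$.

### A. Known results on fluctuations

For a conformal map $\varphi$ on $\mathbb C\setminus J_s$, put

$$C_\varphi(z_1,z_2)=\frac2\beta\,\partial_{z_1}\partial_{z_2}\log\frac{\varphi(z_1)-\varphi(z_2)}{z_1-z_2}.\tag{12}$$

We use two sets of known results, for $\beta=1,2$.

**(F1) Invariant ensembles** [10,11]. Let $U$ differ from a confining polynomial by a bounded smooth function with bounded derivatives. Suppose that $U$ is regular one-cut with level density $\nu_s$, and is analytic near $J_s$. Then the following hold under $\mathbb P_U$.

- For each $\theta>0$, $|x-q|^2\le N^{-1+\theta}$ with probability tending to one.
- The probability of an eigenvalue outside a fixed neighborhood of $J_s$ is exponentially small in $N$.
- $\mathbb E\|\xi_x\|^2$ is bounded, and $\xi_x$ converges in law in $\mathcal B$ to a Gaussian field with covariance $C_\zeta$. Here $z=\frac{a_s+b_s}2+\frac{b_s-a_s}4(\zeta+\zeta^{-1})$ with $|\zeta|>1$.

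**(F2) Deformed Gaussian ensembles** [12,13]. Let $A$ be a deterministic diagonal matrix with entries in $I$, whose spectral measure $L_A$ is within $1/N$ of $\nu$ in Kolmogorov distance. Suppose that $s\int(u-v)^{-2}dm(v)\ge1+c$ on $I$, with fixed $c>0$, for $m=\nu$ and for $m=L_A$. Then the following hold for $H=A+\sqrt s\,W$.

- For each $\theta>0$, the squared distance of the spectrum from the quantiles of $L_A\boxplus\sigma_s$ is at most $N^{-1+\theta}$, with probability tending to one.
- For smooth $f$ supported in a fixed compact set, the $L^2$ norm of ${\rm tr}f(H)-N\int f\,d(L_A\boxplus\sigma_s)$ is bounded by a constant times a fixed $C^k$ norm of $f$.
- The centered variables ${\rm tr}(z-H)^{-1}$, $z\notin\mathbb R$, converge jointly to Gaussian variables with covariance $C_{\omega_s}$.

### B. Matching the fluctuations

**Lemma 3.** *Let $U$ be as in (F1), and let $\kappa,\epsilon>0$. Every sequence $N\to\infty$ has a subsequence along which the following holds. There are a random matrix $H_0$ and a coupling of the spectrum $x$ of $\mathbb P_U$ with the spectrum $y$ of $H_0+\sqrt s\,W$ such that, with probability at least $1-4\epsilon$, both spectra are rigid and $\|\xi_x-\xi_y\|\le3\epsilon$.*

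*Proof.* (i) *A deterministic initial state.* Let the entries of $A$ be the $(i-\frac12)/N$ quantiles of $\nu$. By compactness, eq.(10) at time $s$ remains true when a small positive constant is added to its denominator. It therefore passes to $L_A$, and (F2) applies.

Free convolution does not increase the Kolmogorov distance [14], so $L_A\boxplus\sigma_s$ is within $1/N$ of $\nu_s$. Its upper edge is the minimum of $u+sG_{L_A}(u)$ to the right of the entries of $A$. Taking $u=\omega_s(b_s)$, which lies outside $I$, bounds this edge by $b_s+O(1/N)$. The lower edge is treated in the same way.

The two quantile vectors thus differ by $O(N^{-2/3}\min(i,N+1-i)^{-1/3})$ in coordinate $i$. Their squared distance is $O(1/N)$, so the spectrum is rigid with probability tending to one.

Apply the second statement of (F2) to smooth cutoffs of $(z-v)^{-1}$, with $z$ on a contour between $J_s$ and $\partial\mathcal U$. Cauchy's formula then shows that the field is tight in $\mathcal B$. Along a subsequence it converges to a Gaussian field $\xi^{\rm def}$ with covariance $C_{\omega_s}$. Let $\xi^{\rm inv}$ be the limiting field of (F1).

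(ii) *The noise fluctuates less than the invariant ensemble.* If $\varphi$ maps a domain $\mathcal D$ conformally onto $\mathbb H$, the Bergman kernel of $\mathcal D$ is

$$K_{\mathcal D}(z,z')=-\frac{\varphi'(z)\overline{\varphi'(z')}}{\pi\big(\varphi(z)-\overline{\varphi(z')}\big)^2}.$$

The restriction of $\zeta$ to $\mathbb H$ continues to a conformal map of $\Sigma_s$ onto $\mathbb H$. By Lemma 2(b), the restriction of $\omega_s$ continues to a conformal map of $\mathcal D_s$ onto $\mathbb H$. For $z,z'\in\mathbb H$, eq.(12) therefore gives

$$C_\zeta(z,\bar z')-C_{\omega_s}(z,\bar z')=\frac{2\pi}\beta\left[K_{\mathcal D_s}(z,z')-K_{\Sigma_s}(z,z')\right].\tag{13}$$

The right side is a positive semidefinite kernel. Indeed, $\sum c_i\bar c_jK(z_i,z_j)$ is the squared norm of the functional $f\mapsto\sum c_if(z_i)$ on square-integrable holomorphic functions. Restricting $f$ from $\Sigma_s$ to $\mathcal D_s$ does not increase its norm, so the functional has at least as large a norm on $\mathcal D_s$. (The link between univalence and such positivity is classical; see [15].)

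Evaluations in $\mathbb H\setminus\mathcal U$ separate the points of the complexification of $\mathcal B$. Their span is therefore dense among continuous linear functionals, in $L^2$ of the sum of the two centered Gaussian laws. So the covariance inequality holds for every functional.

A non-negative covariance form dominated by a Gaussian covariance is itself Gaussian [16]. Hence there is a Gaussian element $Z\in\mathcal B$, independent of $\xi^{\rm def}$ and with a suitable mean, such that

$$\xi^{\rm def}+Z\overset{d}{=}\xi^{\rm inv}.\tag{14}$$

(iii) *The initial state can supply the difference.* Replace $A$ by $A+h(A)/N$, with $h$ a real polynomial. Each eigenvalue moves by $O(1/N)$, so rigidity persists. The field changes by $N^{-1}{\rm tr}[(z-H)^{-2}h(A)]+O(1/N)$. By eq.(B2) below, the Gaussian Poincaré inequality and Vitali's theorem, this change converges in probability in $\mathcal B$ to

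$$\mathcal Lh(z)=\omega_s'(z)\int\frac{h(v)\,d\nu(v)}{(\omega_s(z)-v)^2}.$$

We claim that the range of $\mathcal L$ is dense in $\mathcal B$. By eqs.(5,10), $\omega_s$ is univalent on $\mathbb C\setminus J_s$ and omits $I$. Thus $\omega_s(\partial\mathcal U)$ is a Jordan curve surrounding $I$.

Suppose that a measure $m$ on $\partial\mathcal U$ annihilates the range. The function

$$v\mapsto\int\frac{\omega_s'(z)\,dm(z)}{(\omega_s(z)-v)^2}$$

is holomorphic inside the curve. It vanishes on the infinite compact set ${\rm supp}\,\nu$, and hence identically. So $m$ annihilates $\omega_s'\,(\omega_s-v_0)^{-k}$ for $v_0\in I$ and all $k\ge2$. These functions have dense span, by Mergelyan's theorem in the variable $(\omega_s-v_0)^{-1}$. The Hahn–Banach theorem proves the claim.

Choose a random polynomial $h$, which is a function of $Z$ taking finitely many values, such that $\|Z-\mathcal Lh\|\le\epsilon$ with probability at least $1-\epsilon$. Put $H_0=A+h(A)/N$, with $h$ independent of $W$. By eq.(14), the laws of $\xi_x$ and $\xi_y$ are eventually within $2\epsilon$ in Prokhorov distance. Strassen's theorem gives the coupling. ∎

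### C. From the fluctuations to the full distribution

Two more facts are needed. The first says that a short backward step can be taken within the invariant ensembles, at a small cost. Write $\Gamma_\delta$ for the law of $\sqrt\delta\,W$.

**Lemma 4.** *For small $\delta=t-s>0$ there is a potential $V_s$ as in (F1), with level density $\nu_s$, such that*

$$\limsup_{N\to\infty}{\rm TV}(\mathbb P_V,\ \mathbb P_{V_s}*\Gamma_\delta)\le C\sqrt\delta,$$

*where $C$ does not depend on $\delta$.*

The second says that the diffusion forgets everything about a rigid spectrum except its fluctuation field. It is a total variation counterpart of the coupling results of [17].

**Lemma 5.** *For fixed $s$ and $\tau>0$ there are $\kappa,C_1>0$ with the following property. Uniformly over rigid $x,y$, the eigenvalue laws of ${\rm diag}(x)+\sqrt{2\tau}\,W$ and ${\rm diag}(y)+\sqrt{2\tau}\,W$ are within $C_1\|\xi_x-\xi_y\|+o(1)$ in total variation.*

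The proofs are in appendices A and B.

We now prove Theorem 1 for $0<t\le t_*$. Take $\tau=\delta/2$, take $\kappa$ from Lemma 5, and apply Lemma 3 with $U=V_s$. Evolve both coupled spectra for the further time $2\tau=t-s$.

By Lemma 5, the eigenvalue laws of $\mathbb P_{V_s}*\Gamma_\delta$ and $H_0+\sqrt t\,W$ are within $(3C_1+4)\epsilon+o(1)$ along the subsequence. The original sequence was arbitrary, so Lemma 4 gives

$$\limsup_{N\to\infty}d_N(t)\le C\sqrt\delta+(3C_1+4)\epsilon.$$

The constant $C_1$ does not depend on $\epsilon$. Letting $\epsilon\to0$ and then $\delta\to0$ proves $d_N(t)\to0$.

### D. Beyond the threshold

Choose $\epsilon_N\to0$ slowly. Let $\mathcal E_N$ be the event that the spectral measure is within $\epsilon_N$ of $\mu_V$ in Lévy distance, so that $\mathbb P_V(\mathcal E_N)\to1$.

Suppose that $d_N(t)$ does not tend to one. Conditioning on $H_0$, we find deterministic matrices $A_N$, along a subsequence, for which $A_N+\sqrt t\,W\in\mathcal E_N$ with probability bounded below.

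The operator norm of $W$ is at most $3$ with probability tending to one. The measures $L_{A_N}$ are therefore tight. By Pastur's theorem, any limit point $\nu$ satisfies $\nu\boxplus\sigma_t=\mu_V$. Hence $t\le t_*$. This proves the second limit in Theorem 1, for $n=2$ as well.

## IV. Examples

### A. Potentials with non-negative coefficients

**Theorem 2.** *Let $V$ be a regular one-cut polynomial, scaled so that $\mu_V$ has support $[-2,2]$. With $u_k$ as in eq.(7),*

$$t_*\ \ge\ \sup_{r>1}\frac{1-r^{-2}}{\sum_kk|u_k|r^{k-1}}\ >\ 0.\tag{15}$$

*The first inequality is an equality if all $u_k\ge0$. This holds in particular when $V$ is even with non-negative coefficients.*

*Proof.* Suppose that $t$ is at most the quotient in eq.(15) for some $r>1$. For $0<\theta<\pi$, the bound $|\sin k\theta|\le k\sin\theta$ gives

$${\rm Im}\,\Omega(re^{-i\theta})\le-\sin\theta\left(r-r^{-1}-t\sum_kk|u_k|r^k\right)\le0.$$

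Consider the half-disc $\{|w|<r,\ {\rm Im}\,w<0\}$. On its boundary $\Omega$ takes no value in $\mathbb H$, so all points of $\mathbb H$ have the same number of preimages inside. This number is one, as the simple pole at $w=0$ shows for large $\omega$. Call the preimage $w(\omega)$.

The function $g(w(\omega))$ behaves as $1/\omega$ at infinity. Where $|w|\le1$, its imaginary part is non-positive by eq.(8). Where $|w|>1$, it equals $(w+w^{-1}-\omega)/t$, whose imaginary part is negative. It is therefore the transform $G_\nu$ of a probability measure. By construction $G_{\mu_V}(z)=G_\nu(z-tG_{\mu_V}(z))$, so $\mu_V=\nu\boxplus\sigma_t$.

Now let all $u_k\ge0$. For $n=2$, both $t_*$ and the supremum equal one. For $n\ge4$, suppose that $t$ exceeds the supremum. Then $\Omega'=1-w^{-2}-tg'(w)$ is negative on $(0,\infty)$, and $\Omega$ maps this half-line onto $\mathbb R$.

If $\nu$ existed, eq.(9) would continue $G_\nu$ from $+\infty$ along the whole real axis with real values. Stieltjes inversion would give $\nu=0$, a contradiction. ∎

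This also completes the proof of Theorem 1. For a general support $[a,b]$, the threshold of the rescaled potential is multiplied by $(b-a)^2/16$.

### B. Fourth order correlations

Consider

$$V(x)=\frac{1-\alpha}2x^2+\frac\alpha{12}x^4,\qquad 0\le\alpha<3.$$

The level density is $[1+\frac\alpha3(x^2-1)]\sqrt{4-x^2}/2\pi$, and $V$ is regular one-cut. The family runs from the Gaussian ensemble, through the pure quartic at $\alpha=1$, to the double well whose support is about to split.

Here $u_1=1$ and $u_3=\alpha/3$. Putting $r^2=1+\ell$ in eq.(15) gives

$$\frac1{t_*}=\inf_{\ell>0}\left(\frac{1+\alpha}\ell+1+2\alpha+\alpha\ell\right),$$

and hence

$$t_*=\left(\sqrt{1+\alpha}-\sqrt\alpha\right)^2.\tag{16}$$

The pure quartic has $t_*=3-2\sqrt2$. For weak correlations, $t_*=1-2\sqrt\alpha+O(\alpha)$.

Take $\gamma=\beta N/2$ in eq.(1), so that the steady state is $W$. For $0<\alpha<3$, the ensemble is asymptotically a Brownian ensemble with complexity parameter $Y-Y_0\ge0$ exactly when

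$$\beta N(Y-Y_0)\le-\log\left(2\sqrt{\alpha(1+\alpha)}-2\alpha\right).$$

### C. Nature of the initial state

In the scaling of Theorem 2, the limiting variance of ${\rm tr}H$ under $\mathbb P_V$ is $2/\beta$. The noise supplies only $2t/\beta$. For $t<1$ the matrix $H_0$ must therefore be random.

For $n\ge4$ and $0<t\le t_*$, the initial state also cannot be an ensemble (2) with a fixed polynomial potential. The transform of the level density of such an ensemble satisfies a quadratic equation with polynomial coefficients. By eq.(9), however, $\omega$ and $G_\nu$ generate the field $\mathbb C(w+w^{-1},g(w))=\mathbb C(w)$. Its degree over $\mathbb C(\omega)$ is $\deg\Omega=n$.

## V. Conclusion

For regular one-cut invariant polynomial ensembles with $\beta=1,2$, the Brownian description proposed in [1] holds at large $N$ for the whole joint distribution. It holds exactly up to the time $t_*$, which is determined by the level density alone. The comparison of Bergman kernels in eq.(13) explains why the fluctuations impose no earlier limit.

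The argument gives no rate of convergence. It does not cover level densities with several cuts, critical potentials, or the basis-dependent ensembles of [1].

## Appendix A: A Short Backward Step

We prove Lemma 4, using the change of variables of Shcherbina [4].

For $r\in[s,t]$, the imaginary part of $\partial_rG_r+G_r\partial_zG_r=0$ gives $\partial_r\nu_r+\partial_x(v_r\nu_r)=0$. Multiply $v_r$ by a fixed smooth cutoff, supported in $(-3,3)$ and equal to one near $[-2,2]$, and call the result $\tilde v_r$.

Let $T_r$ be the flow of $\tilde v_r$ with $T_t={\rm id}$, and put $S_r=T_r^{-1}$. Then $T_r$ carries $\mu_V$ to $\nu_r$. It is holomorphic, and within $O(\delta)$ of the identity, on a fixed neighborhood of $[-2,2]$. Define

$$k_r(x,y)=\log\frac{S_r(x)-S_r(y)}{x-y},\qquad V_r(x)=V(S_r(x))-2\int k_r(x,y)\,d\nu_r(y).$$

The effective potential of $V_r$ with respect to $\nu_r$ is that of $V$ composed with $S_r$. Hence $V_r$ satisfies the hypotheses of (F1), with level density $\nu_r$. Moreover $V_r'=2v_r$ on $J_r$, and by analyticity on a fixed neighborhood of $[-2,2]$.

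Let $H\sim\mathbb P_V$, and let $\rho_r$ be the density of the matrix $T_r(H)$. Denote its eigenvalues by $x_i$ and put $X=\sum\delta_{x_i}-N\nu_r$. Changing variables in the joint eigenvalue density gives

$$\rho_r\propto\exp\left[-\frac{\beta N}2\sum_iV_r(x_i)+Q_r\right],\tag{A1}$$

where

$$Q_r=\frac\beta2\iint k_r\,dX\,dX+\left(1-\frac\beta2\right)\int\log S_r'\,dX.$$

Let $\xi$ be the fluctuation field of $H$ about $\mu_V$, defined with a small fixed neighborhood of $[-2,2]$. Outside an exponentially unlikely event, Cauchy's formula gives

$$|Q_r|\le C\delta(1+\|\xi\|^2),\qquad|\partial_{x_i}Q_r|\le C(1+\|\xi\|).\tag{A2}$$

*Comparison with the diffusion.* The transport equation for $\rho_r$ can be written

$$\partial_r\rho_r=\frac1{\beta N}\Delta\rho_r-{\rm div}(\rho_rB_r),\qquad B_r=\tilde v_r-\tfrac12V_r'+\frac1{\beta N}\nabla Q_r,$$

where $\tilde v_r$ and $V_r'$ act by functional calculus. The first two terms of $B_r$ cancel unless an eigenvalue leaves the neighborhood of $[-2,2]$. That event contributes an exponentially small amount to $\mathbb E|B_r|^2$, since $B_r$ grows polynomially. By eq.(A2) and (F1) for $V$, we get $\mathbb E|B_r|^2\le C/N$ uniformly in $r$.

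Let $\pi_r=\rho_s*\Gamma_{r-s}$. The density $\rho_r$ decays faster than a Gaussian, and the logarithmic gradients involved grow at most polynomially. We may therefore integrate by parts:

$$\frac d{dr}\int\rho_r\log\frac{\rho_r}{\pi_r}=-\frac1{\beta N}\int\rho_r\left|\nabla\log\frac{\rho_r}{\pi_r}\right|^2+\int\rho_rB_r\cdot\nabla\log\frac{\rho_r}{\pi_r}\le\frac{\beta N}4\mathbb E|B_r|^2\le C.$$

Pinsker's inequality gives ${\rm TV}(\mathbb P_V,\rho_s*\Gamma_\delta)\le C\sqrt\delta$.

*Removal of $Q_s$.* By eq.(A1), $\mathbb P_{V_s}$ is proportional to $e^{-Q_s}\rho_s$. By (F1), $Q_s$ is tight under both measures. Conditioning on $|Q_s|\le K$, with $K$ large, changes each measure by an arbitrarily small amount.

The conditioned measures are within $\mathbb E_{\rho_s}\big[|e^{-Q_s}-1|\ \big|\ |Q_s|\le K\big]$ in total variation. By eq.(A2) and weak convergence, the upper limit of this quantity is at most

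$$2\,\mathbb E\left[e^{C\delta(1+\|\xi^\infty\|^2)}-1\right],$$

where $\xi^\infty$ is the Gaussian limit of $\xi$. This bound does not depend on $K$, and it is $O(\delta)$ by Fernique's theorem [16]. Convolution does not increase total variation, so Lemma 4 follows. ∎

## Appendix B: Response of the Eigenvalues to the Initial State

We prove Lemma 5. Each interval $[u-\kappa,u+\kappa]$ with $u\in J_s$ has $\nu_s$-mass at least $c\kappa^{3/2}$. Fix $\kappa$ so small that this exceeds $32\kappa^2/\tau$. Constants below depend only on $\nu_s$ and $\tau$.

For $0\le\vartheta\le1$, put

$$D={\rm diag}(x-y),\qquad A={\rm diag}(y)+\vartheta D,\qquad H=A+\sqrt\tau\,W.$$

Rigidity gives $|D|^2\le4N^{-19/20}$. If $\lambda_k$ and $e_k$ are the eigenvalues and eigenvectors of $H$, then almost everywhere

$$\partial_\vartheta\lambda_k=\langle e_k,De_k\rangle.\tag{B1}$$

We bound these diagonal elements by a trace with two resolvents, as is done in work on eigenstate thermalization [18].

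*One resolvent.* Let $z=E+i\eta$ with $\eta=N^{-1/10}$, and write $\langle\cdot\rangle=N^{-1}{\rm tr}$. Define

$$R=(z-H)^{-1},\qquad\bar g=\mathbb E\langle R\rangle,\qquad\omega=z-\tau\bar g,\qquad M=(\omega-A)^{-1}.$$

Then $R=M+M(\sqrt\tau W-\tau\bar g)R$. Both $R$ and $M$ have operator norm at most $1/\eta$. For a fixed matrix $B$,

$$\mathbb E[WBW]=\langle B\rangle+\frac{2/\beta-1}{N}B^T.$$

The Poincaré inequality gives ${\rm Var}\langle R\rangle\le CN^{-2}\eta^{-4}$. Gaussian integration by parts then yields

$$\|\mathbb ER-M\|_{\rm op}\le CN^{-1}\eta^{-4}.\tag{B2}$$

This estimate holds for every deterministic $A$, every fixed $\tau$, and every $0<\eta\le1$.

Taking the imaginary part of the normalized trace gives

$${\rm Im}\,\omega\,\left(1-\tau\langle MM^*\rangle\right)=\eta\,(1+o(1)).\tag{B3}$$

In particular $\tau\langle MM^*\rangle<1$. This implies $|\langle M\rangle|\le\tau^{-1/2}$, so ${\rm Im}\,\omega\le C$.

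It also implies ${\rm dist}(\omega,J_s)>3\kappa$. Otherwise a fraction at least $16\kappa^2/\tau$ of the entries of $A$ would lie within $4\kappa$ of $\omega$, forcing $\tau\langle MM^*\rangle\ge1$. Thus $\|M\|_{\rm op}\le C$.

Put $\psi={\rm tr}(MM^*D)$. Let $F$ be a primitive of $[(\omega-v)(\bar\omega-v)]^{-1}$ on the $2\kappa$-neighborhood of $J_s$. Taylor's formula gives

$$\psi=\sum_i[F(x_i)-F(y_i)]+O(|D|^2).$$

The sum equals $(2\pi i)^{-1}\oint_{\partial\mathcal U}F\,(\xi_x-\xi_y)$. Hence

$$|\psi|\le C\left(\|\xi_x-\xi_y\|+|D|^2\right).\tag{B4}$$

*Two resolvents.* For deterministic $B$, let $\Theta(B)=\mathbb E\,{\rm tr}(RDR^*B)$. Expand the first resolvent and integrate by parts:

$$\Theta(B)=\mathbb E\,{\rm tr}(MDR^*B)+\tau\,\mathbb E\big[\langle RDR^*\rangle\,{\rm tr}(MR^*B)\big]+\tau\,\mathbb E\big[(\langle R\rangle-\bar g)\,{\rm tr}(MRDR^*B)\big]+O\!\left(\frac{|D||B|}{N\eta^4}\right).$$

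The error term contains the transposed terms present for $\beta=1$. Three further estimates simplify this identity:

- The third term is $O(N^{-1}\eta^{-5}|D||B|)$.
- By the Poincaré inequality, factorizing the expectation in the second term costs $O(N^{-2}\eta^{-6}|D||B|)$.
- Replacing $\mathbb ER^*$ by $M^*$ costs $O(N^{-1}\eta^{-7}|D||B|)$. This uses eq.(B2) and $|\langle RDR^*\rangle|\le N^{-1/2}\eta^{-2}|D|$.

Since $M$ and $D$ are diagonal, we obtain

$$\Theta(B)={\rm tr}(MM^*DB)+\frac\tau N\Theta(1)\,{\rm tr}(MM^*B)+O\!\left(\frac{|D||B|}{N\eta^7}\right).$$

For $B=1$, eq.(B3) gives $|\Theta(1)|\le C\eta^{-1}(|\psi|+N^{-1/2}\eta^{-7}|D|)$. Now take $B=D$. Using $|\psi|\le C\sqrt N|D|$ and $N^{-1}\eta^{-8}\le1$, we find

$$|\Theta(D)|\le C|D|^2+\frac{C\psi^2}{N\eta}.\tag{B5}$$

*The eigenvalues.* The spectral decomposition gives

$$\frac\eta\pi\int{\rm tr}(RDR^*D)\,dE=\sum_{k,l}\frac{4\eta^2|\langle e_k,De_l\rangle|^2}{4\eta^2+(\lambda_k-\lambda_l)^2}\ \ge\ \sum_k\langle e_k,De_k\rangle^2.$$

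Fix a large constant $K$. When $\|H\|_{\rm op}\le K/2$, the region $|E|>K$ contributes at most $C\eta|D|^2$. The complementary event is exponentially unlikely, and on it the contribution is at most $|D|^2$. For $|E|\le K$ we use eqs.(B4,B5).

Note that $\eta|D|^2=o(1/N)$. Integrating eq.(B1) over $\vartheta$, we conclude that the spectra $\lambda^x,\lambda^y$ at the two endpoints satisfy

$$N\,\mathbb E|\lambda^x-\lambda^y|^2\le C\|\xi_x-\xi_y\|^2+o(1).\tag{B6}$$

It remains to add the second half of the noise. By invariance, the final eigenvalues have the laws of those of ${\rm diag}(\lambda^x)+\sqrt\tau\,W'$ and ${\rm diag}(\lambda^y)+\sqrt\tau\,W'$, with $W'$ an independent copy of $W$. Given $\lambda^x$ and $\lambda^y$, these are Gaussian matrices with equal covariance. Their total variation distance is at most $C\sqrt N\,|\lambda^x-\lambda^y|$. Averaging and using eq.(B6) proves Lemma 5. ∎
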